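# Two Short Proofs for Distributed Control of Multi-Channel Linear Systems over Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Fullmer, and Morse proved that a jointly controllable, jointly observable multi-channel linear system with a strongly connected neighbor graph can be stabilized at any prescribed rate by a distributed linear time-invariant controller, in continuous or discrete time. This note gives two independent, elementary proofs. The first relays signals through first-order filters and needs only an eigenvector calculation. The second keeps the original observer-based controller and proves the finer theorem behind it. For a jointly observable system with $n$ states, $m$ channels, and a strongly connected neighbor graph, the observer's $mn+m-1$ error eigenvalues can be placed at any conjugate-symmetric set, whatever the state feedback gains. Neither proof uses fixed modes, complementary subsystems, or any other part of decentralized control theory.

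**Index Terms.** Multi-channel linear systems, distributed stabilization, distributed observers, spectrum assignment.

## I. Introduction

A basic question in distributed control is whether agents who communicate only with their neighbors can stabilize a plant as quickly as a centralized controller can. The plant considered here is the real *$m$-channel linear system*

$$x^+=Ax+\sum_{i=1}^m B_iu_i,\qquad y_i=C_ix,\qquad i\in\mathbf m=\{1,\dots,m\},\tag{1}$$

with $x\in\mathbb R^n$. The symbol $x^+$ means $\dot x$ in continuous time and $x(t+1)$ in discrete time. Every argument below applies to both.

Agent $i$ measures $y_i$, applies $u_i$, and has a fixed set of neighbors $\mathcal N_i\subset\mathbf m$ which contains $i$. The *neighbor graph* $\mathbb N$ has an arc from $j$ to $i$ when $j\in\mathcal N_i$. Put $B=[B_1\ \cdots\ B_m]$ and $C=\operatorname{col}(C_1,\dots,C_m)$. System (1) is *jointly controllable* if $(A,B)$ is controllable, and *jointly observable* if $(C,A)$ is observable.

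### A. The Problem

A *distributed controller* gives each agent $i$ a finite-dimensional linear time-invariant system with output $u_i$. Its inputs are $y_i$ and designated sub-states of the controllers of agent $i$'s neighbors. The problem is to choose these systems so that the whole closed-loop state decays at a prescribed exponential rate. The main result of [1] says that this can be done. It is proved here in the following form.

**Theorem 1.** *Suppose that (1) is jointly controllable and jointly observable and that $\mathbb N$ is strongly connected. For every real $\alpha$ there is a distributed controller for which $\alpha$ is the only closed-loop eigenvalue.*

In continuous time, any $\alpha<-\rho$ gives decay $O(e^{-\rho t})$. In discrete time, $\alpha=0$ drives the state to zero in finitely many steps.

### B. Summary

Section II is a complete proof of Theorem 1.

In [1], stabilization is deduced from a finer theorem on the spectrum of a particular distributed observer [1, Theorem 1]. That theorem appears below as Theorem 2, with the same observer, the same dimensions, and the same freedom in the spectrum. It is proved from scratch in §III, which does not depend on §II.

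Beyond linear algebra, only two facts about centralized systems are used. Call $\lambda\in\mathbb C$ an *unobservable eigenvalue* of a real pair $(C,A)$ if $Av=\lambda v$ and $Cv=0$ for some complex $v\ne0$. Call it an *uncontrollable eigenvalue* of $(A,B)$ if it is an unobservable eigenvalue of $(B',A')$, where $'$ denotes transposition.

- *Hautus test* [2]. A pair is observable (controllable) if and only if it has no unobservable (uncontrollable) eigenvalue.
- *Pole assignment* ([3], applied to the controllable part). If $\alpha$ is real and $(A,B)$ has no uncontrollable eigenvalue other than $\alpha$, then there is a real $F$ for which $\alpha$ is the only eigenvalue of $A+BF$. The dual statement holds for $A+KC$.

### C. Background

The observer in [1] descends from those of Park and Martins [4] and of Wang and Morse [5]. Its analysis in [1] rests on three outside results:

1. a controllability result for weighted Laplacians from [5], which is proved there by decentralized control theory;
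2. the Corfmat–Morse theory of complete complementary subsystems [6], which supplies observability from one channel;
3. the Brasch–Pearson compensator theorem [7].

Lemmas 1, 2, and 3 below replace these three results in turn, and each is proved in full. A second route to stabilization in [1], through an extended system, also depends on [6] and [7], and on a rank test for fixed modes as well. For a detailed proof of the fixed-mode theorem of Wang and Davison, see [8].

Other designs use large consensus gains. Those of Kim, Lee, and Shim [9] and of Zhao, Yang, Chen, and Parisini [10] treat continuous-time plants on undirected graphs, and [10] needs an additional Hurwitz condition. They pursue goals not addressed here, such as decentralized design and undisclosed gains. Iwasaki and Taneja [11] study stabilization with a fixed topology and given communication dynamics; I have not compared their proof with the ones below.

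Several ingredients of this note are old. Routing signals to and from one dedicated controller is the traditional architecture of networked control (see the discussion in [12]), and §II only observes that it suffices for Theorem 1. In §III, the leading-coefficient step of Lemma 1 and the last paragraph of the proof of Proposition 1 adapt Lemmas 3 and 1 of [1], respectively. Spanning trees with distinct weights are a familiar device in structural controllability. Lemma 3 is the single-output case of [7], with the classical polynomial proof. Using static feedback to make a system observable from one scalar output goes back to [7] and [13].

The main simplification in §III is Lemma 2 and its row-by-row use. Together they accomplish both the work of [6] and the reduction to one output.

## II. Stabilization by Relaying

The aim of this section is to prove Theorem 1. All measurements are passed to one agent, and all controls are passed back, through filters whose pole is $\alpha$. The filters may cost controllability or observability, but only at $\alpha$, where the eigenvalues are wanted anyway.

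**Proof of Theorem 1:** Fix an agent $q$. For each $i$, choose a walk in $\mathbb N$ from $i$ to $q$ and a walk from $q$ to $i$, each with exactly $m$ vertices. Shortest paths padded with self-arcs will do. Let the $k$th agent on the first walk hold a state $\xi_{ik}$ of the size of $y_i$. Let the $k$th agent on the second hold a state $\eta_{ik}$ of the size of $u_i$. Stack these over $i$ into vectors $\xi_k$ and $\eta_k$, and impose

$$\eta_k^+=\alpha\eta_k+\eta_{k-1},\qquad x^+=Ax+B\eta_m,\qquad \xi_k^+=\alpha\xi_k+\xi_{k-1},\qquad k\in\mathbf m,\tag{2}$$

where $\xi_0=Cx$ and $\eta_0$ is chosen by agent $q$. These equations are distributed: $y_i$ enters at agent $i$, the control $u_i=\eta_{im}$ is held by agent $i$, and each state is passed only along an arc.

Regard (2) as a system $(\hat A,\hat B,\hat C)$ with input $\eta_0$ and output $\xi_m$. Both of these signals belong to agent $q$. Suppose that $\chi=(\eta_1,\dots,\eta_m,x,\xi_1,\dots,\xi_m)$ satisfies $\hat A\chi=\lambda\chi$ and $\hat C\chi=0$, with $\lambda\neq\alpha$. Then

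$$(\lambda-\alpha)\eta_k=\eta_{k-1},\quad \eta_0=0,\qquad\qquad (\lambda-\alpha)\xi_k=\xi_{k-1},\quad \xi_m=0.$$

The first recursion, read forward, shows that every $\eta_k$ is zero, so $Ax=\lambda x$. The second, read backward, shows that every $\xi_k$ is zero, including $\xi_0=Cx$. Joint observability gives $x=0$, so $\chi=0$. Hence $(\hat C,\hat A)$ has no unobservable eigenvalue other than $\alpha$.

The transpose of (2) is a cascade of the same form, taken in reverse order and built on $(A',C',B')$. So by joint controllability, $(\hat A,\hat B)$ has no uncontrollable eigenvalue other than $\alpha$.

Choose $F$ and $K$ so that $\alpha$ is the only eigenvalue of $\hat A+\hat BF$ and of $\hat A+K\hat C$. Let agent $q$ run the usual observer-based controller

$$\hat\chi^+=(\hat A+\hat BF+K\hat C)\hat\chi-K\xi_m,\qquad \eta_0=F\hat\chi .$$

In the coordinates $(\chi,\hat\chi-\chi)$, the closed-loop matrix is block triangular with diagonal blocks $\hat A+\hat BF$ and $\hat A+K\hat C$. ∎

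**Remark 1.** In discrete time, the same proof handles known, constant, integer transmission delays. Take $\alpha=0$. A delay of $d$ steps on an arc is then just $d$ more stages of (2). Add stages at agent $q$ until all chains have a common length, and repeat the proof with that length in place of $m$. The closed loop is nilpotent. This recovers stabilization under delays [1, §V-A], though not the bounds given there on the dimensions of shared sub-states.

## III. Distributed Observer-Based Control

The controller just constructed may have large dimension. The controller of [1] uses $n$ states per agent and $m-1$ additional states at one agent. This section gives a direct proof that it works.

### A. The Observer and Its Error System

Fix matrices $F_i$ and an agent $q$. Agent $i$ keeps an estimate $x_i\in\mathbb R^n$ and applies $u_i=F_ix_i$. Agent $q$ also keeps a state $z\in\mathbb R^{m-1}$. The observer of [1] is

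$$\begin{aligned}
x_i^+&=\Big(A+\sum_{j=1}^mB_jF_j\Big)x_i+K_i(C_ix_i-y_i)+\sum_{j\in\mathcal N_i}H_{ij}(x_i-x_j)+\delta_{iq}\bar Cz,\\
z^+&=\bar Az+\bar K(C_qx_q-y_q)+\sum_{j\in\mathcal N_q}\bar H_j(x_q-x_j),
\end{aligned}$$

where $\delta_{iq}$ is the Kronecker delta.

Put $e_i=x_i-x$ and $\epsilon=\operatorname{col}(e_1,\dots,e_m)$. Let $b_i$ be the $i$th unit vector of $\mathbb R^m$, and let $E_i=b_i\otimes I_n$. Define matrices $M_0$ and $Y_i$ by

$$(M_0\epsilon)_i=Ae_i+\sum_{j=1}^mB_jF_j(e_i-e_j),\qquad Y_i\epsilon=\operatorname{col}\big(C_ie_i,\ (e_i-e_j)_{j\in\mathcal N_i}\big).$$

Collect the gains as $G_i=[K_i\ \ (H_{ij})_{j\in\mathcal N_i}]$ and $\bar G=[\bar K\ \ (\bar H_j)_{j\in\mathcal N_q}]$, and write $G=(G_1,\dots,G_m)$. Subtracting (1) from the observer gives the *error system*

$$\epsilon^+=M(G)\epsilon+E_q\bar Cz,\qquad z^+=\bar Az+\bar GY_q\epsilon,\qquad\text{where}\quad M(G)=M_0+\sum_{i=1}^mE_iG_iY_i.\tag{3}$$

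Call $G$ *regular* if all $m$ of the determinants

$$\Delta_i(G)=\det\big[E_i\ \ M(G)E_i\ \ \cdots\ \ M(G)^{m-1}E_i\big],\qquad i\in\mathbf m,$$

are nonzero. The main step is the following.

**Proposition 1.** *Suppose that (1) is jointly observable and that $\mathbb N$ is strongly connected. For any $F_i$ and any nonzero real row vector $c$ of length $mn$, there is a regular $G$ for which $(c,M(G))$ is observable.*

It leads to the theorem of [1].

**Theorem 2.** *Suppose that (1) is jointly observable and that $\mathbb N$ is strongly connected. Take any matrices $F_i$, any $q\in\mathbf m$, and any conjugate-symmetric list $\Lambda$ of $mn+m-1$ complex numbers. Then there are real $K_i,H_{ij},\bar K,\bar H_j,\bar A,\bar C$ for which the spectrum of (3) is $\Lambda$.*

Theorem 2 gives a second proof of Theorem 1. The plant obeys

$$x^+=\Big(A+\sum_jB_jF_j\Big)x+\sum_jB_jF_je_j,$$

so the closed-loop spectrum consists of $\Lambda$ together with the spectrum of $A+\sum_jB_jF_j$. Under joint controllability, both can be placed at $\alpha$.

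### B. Analysis

**Lemma 1.** *If $\mathbb N$ is strongly connected, then a regular $G$ exists.*

**Proof of Lemma 1:** A product of nonzero real polynomials is nonzero at some real point. So it is enough to show that each $\Delta_k$ is a nonzero polynomial in the entries of $G$.

Take a spanning tree of $\mathbb N$ directed away from $k$, and let $\pi(i)\in\mathcal N_i$ be the parent of $i\neq k$. Let $L$ be the $m\times m$ matrix whose $k$th row is zero and whose $i$th row, for $i\ne k$, is $i\,(b_i-b_{\pi(i)})'$. The entries of $f(s)=(sI-L)^{-1}b_k$ satisfy

$$f_k=\frac1s,\qquad f_i=\frac{-i}{s-i}\,f_{\pi(i)}\quad(i\neq k).$$

List them in order of depth in the tree. Each $f_i$ with $i\ne k$ has a pole at $s=i$ which no earlier entry has. The entries are therefore linearly independent, which means that $W=[b_k\ \ Lb_k\ \cdots\ L^{m-1}b_k]$ is nonsingular.

Now set $H_{i\pi(i)}=\tau\, i\,I_n$ for $i\neq k$, and set all other gains to zero. Then $M(G)=M_0+\tau L\otimes I_n$, so

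$$M(G)^jE_k=\tau^j(L^jb_k)\otimes I_n+\text{terms of lower degree in }\tau.$$

Hence the coefficient of $\tau^{nm(m-1)/2}$ in $\Delta_k$ is $\det(W\otimes I_n)\neq0$. ∎

The next lemma says that feeding back a signal $\gamma$ exposes to $c$ every eigenvector that $\gamma$ sees, and hides no new ones.

**Lemma 2.** *Let $(M,E)$ be a real controllable pair, and let $c\ne0$ and $\gamma$ be real row vectors. There is a real vector $g$ such that the following holds for all but finitely many real $\tau$. Every eigenvector $v$ of $M+\tau Eg\gamma$ with $cv=0$ satisfies $\gamma v=0$, and so is an eigenvector of $M$.*

**Proof of Lemma 2:** Consider the complex subspaces $\bigcap_{j\ge0}\ker cM^j$ and $\operatorname{im}(\lambda I-M)$, where $\lambda$ runs over the eigenvalues of $M$. Each is proper and $M$-invariant, so by controllability none contains all the columns of $E$. A real vector space is not a finite union of proper subspaces, so there is a real $g$ for which $\beta=Eg$ lies in none of them. In particular, the rational function $c(sI-M)^{-1}\beta$ is not identically zero.

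Suppose that $\tau\neq0$ and that $(M+\tau\beta\gamma)v=\lambda v$, with $cv=0$ and $\gamma v\neq0$. Scale $v$ so that $\gamma v=1$. Then $(\lambda I-M)v=\tau\beta$. By the choice of $\beta$, the number $\lambda$ is not an eigenvalue of $M$. Thus $v=\tau(\lambda I-M)^{-1}\beta$, and

$$c(\lambda I-M)^{-1}\beta=0,\qquad \tau\,\gamma(\lambda I-M)^{-1}\beta=1 .$$

The first equation has finitely many solutions $\lambda$. For each of them, the second has at most one solution $\tau$. ∎

**Proof of Proposition 1:** Call an eigenvector of $M(G)$ *hidden* if $c$ annihilates it. Start from a regular $G$, and go through the rows of $Y_1,\dots,Y_m$ one at a time.

Let $\gamma$ be the current row, say row $l$ of $Y_i$. Adding $\tau g$ to column $l$ of $G_i$ adds $\tau E_ig\gamma$ to $M(G)$. Since $G$ is regular, $(M(G),E_i)$ is controllable. So take $g$ from Lemma 2, and take a nonexceptional $\tau$ small enough that $G$ stays regular. Any vector which is hidden after this step was hidden before it, and is annihilated by $\gamma$.

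After the last step, a hidden vector $v$ must therefore satisfy $Y_iv=0$ for every $i$. Since $\mathbb N$ is connected, this forces $v=\operatorname{col}(v_0,\dots,v_0)$ with $Cv_0=0$. But then $M(G)v=M_0v=\operatorname{col}(Av_0,\dots,Av_0)$, so $v_0$ is an eigenvector of $A$, contrary to joint observability. No hidden vector remains, and $(c,M(G))$ is observable by the Hautus test. ∎

**Lemma 3.** *Let $M$, $E$, and the row vector $c$ be real, with $M$ of size $\nu\times\nu$. Suppose that $(c,M)$ is observable and that $[E\ \ ME\ \cdots\ M^{m-1}E]$ has rank $\nu$. Then every real monic polynomial $\varphi$ of degree $\nu+m-1$ is the characteristic polynomial of*

$$\begin{bmatrix}M+E\bar dc&E\bar C\\ \bar bc&\bar A\end{bmatrix}\tag{4}$$

*for some real $\bar A,\bar b,\bar C,\bar d$, with $\bar A$ of size $(m-1)\times(m-1)$.*

**Proof of Lemma 3:** Put $a(s)=\det(sI-M)$ and $r(s)=a(s)\,c(sI-M)^{-1}$. The linear map $v\mapsto r(s)v$ sends $\mathbb R^\nu$ into the real polynomials of degree less than $\nu$. It is injective by observability, and hence onto. So there is a $v$ with $rv\equiv-\varphi\pmod a$.

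Using the rank hypothesis, write $v=\sum_{j=0}^{m-1}M^jEw_j$, and put $w(s)=\sum_{j=0}^{m-1}w_js^j$. The identity $r(sI-M)=ac$ gives $rM\equiv sr\pmod a$. Therefore $rEw\equiv rv\equiv-\varphi\pmod a$, and

$$p=(\varphi+rEw)/a$$

is a polynomial. It is monic of degree $m-1$, because $\deg rEw\le\nu+m-2$.

The column $w/p$ is proper, so it has a companion realization $w/p=\bar d+\bar C(sI-\bar A)^{-1}\bar b$ with $\det(sI-\bar A)=p$. By a Schur complement and the rank-one determinant formula, the characteristic polynomial of (4) is

$$p\,\det\!\Big(sI-M-E\frac wp\,c\Big)=pa\Big(1-\frac{rEw}{ap}\Big)=\varphi .\qquad∎$$

**Proof of Theorem 2:** The matrix $Y_q$ is nonzero: if $m>1$, then $q$ has a neighbor other than itself, and if $m=1$, then $C_1\neq0$. Choose a real row $h$ with $c=hY_q\neq0$, and take $G$ from Proposition 1. Apply Lemma 3 with $M=M(G)$, $E=E_q$, and $\varphi(s)=\prod_{\lambda\in\Lambda}(s-\lambda)$. Replace $G_q$ by $G_q+\bar dh$, and set $\bar G=\bar bh$. The matrix of (3) is then (4). ∎

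**Construction:** For each $q$, choose a nonzero row $c_q$ of $Y_q$. By Proposition 1, the $\Delta_i$ and the determinants of the observability matrices of the pairs $(c_q,M(G))$ are all nonzero polynomials in $G$. So almost every $G$ works, for all $q$ at once. This also recovers [1, Proposition 1]. Once such a $G$ is picked, the remaining gains come from the linear equations and the polynomial division in Lemma 3.

## IV. Concluding Remarks

For jointly controllable, jointly observable systems on strongly connected graphs, stabilization at any rate reduces to the centralized problem, because relaying can create unassignable eigenvalues only at a point of the designer's choosing. The more economical controller of [1] needs three further facts, none of which requires decentralized control theory. The proof also shows that the state $z$ can be driven by any single nontrivial scalar combination of agent $q$'s output and consensus errors.

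As in [1], both designs are computed centrally, and nothing is claimed about noise or robustness. The results of [1] on set-point control, on the dimensions of shared sub-states, and on assigning the full closed-loop spectrum without a partitioning constraint are not treated here.

## References

[1] F. Liu, L. Wang, D. Fullmer, and A. S. Morse, "Distributed feedback control of multichannel linear systems," *IEEE Trans. Autom. Control*, vol. 68, pp. 7164–7178, 2023. Statement numbers refer to arXiv:1912.03890.

[2] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, vol. 31, pp. 443–448, 1969.

[3] W. M. Wonham, "On pole assignment in multi-input controllable linear systems," *IEEE Trans. Autom. Control*, vol. 12, pp. 660–665, 1967.

[4] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Autom. Control*, vol. 62, pp. 561–576, 2017.

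[5] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Autom. Control*, vol. 63, pp. 2123–2130, 2018; arXiv:1609.05800.

[6] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, pp. 479–495, 1976.

[7] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, pp. 34–43, 1970.

[8] A. Alavian and M. Rotkowitz, "Constructive stabilization and pole placement by arbitrary decentralized architectures," arXiv:1704.01674, 2017.

[9] T. Kim, D. Lee, and H. Shim, "Decentralized design and plug-and-play distributed control for linear multi-channel systems," arXiv:2011.09735, 2020.

[10] R. Zhao, G. Yang, B. Chen, and T. Parisini, "Distributed output-feedback control for linear multichannel systems," arXiv:2611.18085, 2026.

[11] T. Iwasaki and L. Taneja, "Stabilization via distributed control," *IEEE Trans. Autom. Control*, 2025, doi:10.1109/TAC.2025.3614507.

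[12] M. Pajic, S. Sundaram, G. J. Pappas, and R. Mangharam, "The wireless control network: A new approach for control over networks," *IEEE Trans. Autom. Control*, vol. 56, pp. 2305–2318, 2011.

[13] E. J. Davison and S. H. Wang, "Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback," *IEEE Trans. Autom. Control*, vol. 18, pp. 24–32, 1973.
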